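\documentclass[authoryear,preprint,3p,times,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\journal{arXiv}

\begin{document}
\begin{frontmatter}

\title{Rational Approximation and Minimax Rates in Nonlinear Regression with a Conditionally Poisson Covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A covariate is observed only through one Poisson count, and its distribution on a bounded interval is unspecified. We study how accurately a regression slope can be estimated when the response is binary, or is modelled only through its mean, and the inverse link is analytic with positive derivative. With $N$ subjects and a common sampling area, the minimax error is the error of best rational approximation to the regression function with degree about $\log N/\log\log N$, up to a logarithmic factor and a polynomially small remainder. This gives a necessary and sufficient condition for a polynomial rate. For every such link we also find the critical area, above which root-$N$ estimation is possible and below which it is not. It is zero for the logit link, positive and finite for the probit link, and infinite for the complementary log-log link. In the Cox model with grouped event times, the minimax error decreases more slowly than every power of $N$. If the areas are instead drawn independently from a known distribution, the root-$N$ rate holds for all of these analytic links exactly when the tail of that distribution decays more slowly than every exponential.
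\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

A count taken in a small sample of material often stands in for a density that cannot be measured. In a tissue microarray, for instance, the number of marked cells in one core represents the density of those cells in a whole tumour. A natural model makes the count Poisson given the density. \citet{Li2004} correct linear regression for this kind of error. \citet{Yang2025} adapt the simulation-extrapolation (SIMEX) method of \citet{Cook1994} to it and give conditions for strong consistency in simple linear regression. They favour SIMEX because it can also be run on nonlinear and censored regressions, and they name the Cox model as the next target. This raises a question that comes before the choice of algorithm: in which regression models does a single count allow an accurate correction?

Most related work concerns additive errors; see \citet{Carroll2006}. The corrected score of \citet{Nakamura1990} replaces an estimating function by an unbiased estimate of it, and \citet{Stefanski1989} shows that under normal errors this requires an entire function of the covariate. \citet{Huang2001} avoid the obstruction in logistic regression by a weight that cancels the poles of the link. \citet{Tsiatis2004} construct locally efficient estimators in general models, on the premise that a nondegenerate unbiased estimating function exists.

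\citet{Taupin2001} and \citet{Butucea2008} obtain upper bounds for general regression functions under additive errors. The latter authors use weights to reach the root-$N$ rate in many examples, and they ask whether that rate is always attainable. In the different setting of binary panel data, \citet{Chamberlain2010} shows that the answer can depend on the link.

For Poisson mixtures, the degree $\log N/\log\log N$ is familiar from estimation of the mixing density \citep{Roueff2005}. Rates for functionals of a latent distribution are typically obtained from best polynomial approximation and its dual, moment matching \citep{Lepski1999,Wu2016}; \citet{Ali2026} gives a recent Poisson example.

To our knowledge, none of this work identifies the regression models that can be corrected from one count, or the best rate in the remaining models. We do so for the model $E[Y\mid X]=H(\beta_0+\beta_1X)$, where $X$ is bounded, $H$ is analytic with $H'>0$, and $Y$ is binary or has an otherwise unrestricted law with bounded conditional variance. Because an estimating equation may be multiplied by any weight, the governing quantity turns out to be rational approximation rather than polynomial approximation. The contributions are: 1) upper and lower bounds on the minimax error for every such link, with a characterization of polynomial rates; 2) the exact critical area for root-$N$ estimation, and bounds on the minimax exponent of entire links; 3) the order of the logarithm of the minimax error in the grouped Cox model; 4) a necessary and sufficient condition on randomized areas for root-$N$ estimation under all such links. The lower bounds apply to every estimator, and so to SIMEX with any pseudo-errors and any extrapolant.

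Section \ref{sec2} sets out the model and the basic tools. Sections \ref{sec3} to \ref{sec6} prove the four results in order. Section \ref{sec7} works out the common links, and Section \ref{sec8} discusses what remains open.

\section{Poisson Error Model and Estimation Framework}\label{sec2}

\subsection{Model assumptions}

We observe $N$ independent copies of $(Y,W)$, where
\begin{equation}\label{model}
E[Y\mid X]=m_\theta(X)=H(\beta_0+\beta_1X),\qquad W\mid X,Y\sim\text{Poisson}(AX),
\end{equation}
and the area $A>0$ is known. The following conditions hold throughout.

\medskip
\noindent(R1) $\theta=(\beta_0,\beta_1)$ lies in a compact rectangle $\Theta$ with nonempty interior.\\
(R2) The law $G$ of $X$ belongs to $\mathcal G$, the set of all distributions on a known interval $[a,b]$, $0\le a<b$, with variance at least $v$. Here $0<v\le(b-a)^2/32$.\\
(R3) $H$ is real analytic on a neighbourhood of $I=\{\beta_0+\beta_1x:\theta\in\Theta,\ x\in[a,b]\}$, with $0<H<1$ and $H'>0$ on $I$.\\
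(R4) Either $Y$ is binary, or the law of $Y$ given $X$ is restricted only by \eqref{model} and $E[Y^2\mid X]\le c_Y$, for a constant $c_Y\ge1$.
\medskip

We call $H$ the link. The minimax error of the slope is
\[
R_N=\inf_{\hat\beta_1}\ \sup E|\hat\beta_1-\beta_1|,
\]
where the supremum is over the model, with $H$ fixed and known. We prove lower bounds for binary $Y$ and upper bounds for unrestricted $Y$, so each statement holds under both versions of (R4). A count from a larger area can be thinned to imitate one from a smaller area. Hence, for fixed unequal areas in $[A_-,A_+]$, the minimax error lies between its values at $A_+$ and $A_-$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $N$, on the degree of a polynomial, or on the true law. By (R2),
\begin{equation}\label{design}
\int(u_0+u_1x)^2\,dG(x)\ge c(u_0^2+u_1^2),\qquad G\in\mathcal G.
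\end{equation}
We write $K_N=\log N/\log\log N$. If $K/K_N\to\alpha>0$, then $K^K$ and $K!$ are both $N^{\alpha+o(1)}$, while $C^K=N^{o(1)}$.

\subsection{Corrected estimating equations for Poisson surrogates}

For a polynomial $f$, let $\hat f$ be the statistic obtained by replacing each $x^k$ with $W(W-1)\cdots(W-k+1)/A^k$. Comparing coefficients in
\[
E\big[(1+s/A)^W(1+t/A)^W\mid X=x\big]=e^{sx+tx+stx/A}
\]
gives the classical identities
\begin{equation}\label{charlier}
E[\hat f\mid X=x]=f(x),\qquad E[\hat f^2\mid X=x]=\sum_{j\ge0}\frac{f^{(j)}(x)^2x^j}{j!\,A^j}.
\end{equation}
For $f(x)=x^k$ and $x\le b$, they yield
\begin{equation}\label{mono}
E[\hat f^2\mid X=x]=k!\,(x/A)^k\sum_{i\le k}\binom ki\frac{(Ax)^i}{i!}\le k!\,(b/A)^ke^{2\sqrt{kAb}}.
\end{equation}
The next result applies the weighting idea of \citet{Huang2001} and \citet{Butucea2008}.

\begin{proposition}\label{upper}
Let $\phi_k$ be polynomials and $\tilde\phi_k$ statistics with $E[\tilde\phi_k\mid X,Y]=\phi_k(X)$ and $E[\tilde\phi_k^2\mid X,Y]\le\tau_k^2$. Let $P,Q$ be real functions with $Q\ge1$ and $|HQ-P|\le\delta$ on $I$. Suppose that each of the four functions $x^iP(\beta_0+\beta_1x)$ and $x^iQ(\beta_0+\beta_1x)$, $i=0,1$, has an expansion $\sum_kc_k(\theta)\phi_k(x)$ on $[a,b]$, with $c_k$ continuous and $|c_k|\le f_k$ on $\Theta$. If $V=\sum_kf_k\tau_k<\infty$, then $R_N\le C(\delta+V/\sqrt N)$.
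\end{proposition}

\begin{proof}
Put $\mathbf X=(1,X)^\top$ and $\Psi(\vartheta)=E[\{YQ(\vartheta^\top\mathbf X)-P(\vartheta^\top\mathbf X)\}\mathbf X]$. Define $\hat\Psi$ by expanding, replacing $\phi_k(X)$ with $\tilde\phi_k$, and averaging over the sample. Bounding the terms separately gives $E\sup_\Theta|\hat\Psi-\Psi|\le CV/\sqrt N$. If $\theta$ is the true value, $\Psi(\vartheta)$ is within $C\delta$ of
\[
E\big[Q(\vartheta^\top\mathbf X)\{H(\theta^\top\mathbf X)-H(\vartheta^\top\mathbf X)\}\mathbf X\big].
\]
This vector vanishes at $\vartheta=\theta$. By (R3) and \eqref{design}, its inner product with $\theta-\vartheta$ is at least $c|\theta-\vartheta|^2$. A minimizer of $|\hat\Psi|$ over $\Theta$ is therefore within $C(\delta+\sup_\Theta|\hat\Psi-\Psi|)$ of $\theta$.
\end{proof}

\subsection{Auxiliary bounds}

Suppose two members of the model have slopes that differ by $\eta$, and the laws of the whole sample are at total variation distance $T$. Le Cam's two-point inequality states that
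\begin{equation}\label{lecam}
R_N\ge\eta(1-T)/2.
\end{equation}
Write $\pi_x(w)=e^{-Ax}(Ax)^w/w!$.

\begin{proposition}\label{tv}
Let $Y$ take finitely many values and let $X\in[a,b]$. If two laws of $(Y,X)$ give the same value to $E[X^k1\{Y=y\}]$ for all $y$ and all $0\le k\le K$, then the two laws of $(Y,W)$ are within $\sum_{k>K}(2Ab)^k/k!$ in total variation.
\end{proposition}

\begin{proof}
Expand $\pi_x(w)=\sum_l(-1)^l(Ax)^{w+l}/(w!\,l!)$. The terms with $w+l\le K$ cancel in the difference of the two laws, and $\sum_{w+l=k}1/(w!\,l!)=2^k/k!$.
\end{proof}

For an entire function $F$, let $M(r,F)=\max_{|z|\le r}|F(z)|$. Let $\|F\|_1$ be the average of $|F|$ over a fixed compact interval, which is $[a,b]$ unless stated otherwise.

\begin{proposition}\label{prop}
There is $C_0\ge2$, depending only on the interval, such that for $r\ge C_0$ and integers $n\ge1$:

\noindent(i) $M(r,F)\le(C_0r)^n\|F\|_1$ if $F$ is a polynomial of degree at most $n$;\\
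(ii) $M(r,F)\le(C_0r)^n\{\|F\|_1+s^{-n}M(s,F)\}$ if $F$ is entire and $s\ge2r$;\\
(iii) $M(r,F)\le2C_0r\{\|F\|_1\,M(C_0^2r^2,F)\}^{1/2}$ if $F$ is entire.
\end{proposition}

\begin{proof}
For (i), expand $F$ in orthonormal Legendre polynomials. The one of degree $k$ is bounded by $\sqrt{2k+1}$ on the interval and by $(Cr)^k$ on $|z|\le r$. For (ii), apply (i) to the Taylor polynomial of degree $n-1$ and enlarge $C_0$; the Taylor remainder is at most $2M(s,F)(|z|/s)^n$ for $|z|\le s/2$. For (iii), with $F\not\equiv0$, take $s=(C_0r)^2$ in (ii) and let $n\ge1$ be the least integer with $s^{-n}M(s,F)\le\|F\|_1$.
\end{proof}

\section{The minimax error and best rational approximation of the regression function}\label{sec3}

Let $d_K(m)$ be the infimum of $\max_{[a,b]}|m-P/Q|$ over real polynomials $P,Q$ of degree at most $K$ with $Q>0$ on $[a,b]$. The function $\theta\mapsto d_K(m_\theta)$ is Lipschitz, uniformly in $K$. Put
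\[
d_K=\max_{\theta\in\Theta}d_K(m_\theta)\le1/2.
\]
We first show that moments up to order $K$ cannot resolve the slope more finely than $d_{K+1}$.

\begin{proposition}\label{pair}
For every $K\ge0$ there are $(\theta_0,G_0)$ and $(\theta_1,G_1)$ in $\Theta\times\mathcal G$ whose slopes differ by at least $c\,d_{K+1}$ and which satisfy
\begin{equation}\label{match}
\int x^k\,dG_0=\int x^k\,dG_1,\qquad\int x^km_{\theta_0}\,dG_0=\int x^km_{\theta_1}\,dG_1,\qquad0\le k\le K.
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $\delta=d_{K+1}/2$ is positive. Let $\eta=c_1\delta$, where $c_1$ is a small constant not depending on $K$. Move a maximizer of $d_{K+1}(m_\theta)$ a distance $O(\eta)$ towards the centre of $\Theta$. This gives a point $\theta_0$, at distance at least $(1+b)\eta$ from the boundary, such that $m_0=m_{\theta_0}$ has $d_{K+1}(m_0)\ge\delta$.

No polynomials $P,Q$ of degree at most $K+1$ can then satisfy $|m_0Q-P|<\delta Q$ throughout $[a,b]$. Thus the linear space of pairs
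\[
\big(\delta Q-(m_0Q-P),\ \delta Q+(m_0Q-P)\big)
\]
misses the open cone of strictly positive pairs in $C[a,b]^2$. By the Hahn--Banach theorem, it is annihilated by a pair $(\mu_+,\mu_-)$ of nonnegative measures, not both zero. With $\mu=\mu_++\mu_-$ and $\omega=\mu_+-\mu_-$, we have $|\omega|\le\mu$ and
\begin{equation}\label{dual}
\int P\,d\omega=0,\qquad\int m_0Q\,d\omega=\delta\int Q\,d\mu\qquad(\deg P,\deg Q\le K+1).
\end{equation}

Let $h_0(x)$ be the value of $H'$ at the linear predictor of $\theta_0$, and let $\bar\mu$ be the probability measure proportional to $\mu/h_0$. Since $(x-a)^2+(x-b)^2\ge(b-a)^2/2$, some $x_*\in\{a,b\}$ has $\int(x-x_*)^2d\bar\mu\ge(b-a)^2/4$. Put $\theta_1=\theta_0+\eta(-x_*,1)$ and $m_1=m_{\theta_1}$. Then
\[
m_1(x)-m_0(x)=\eta(x-x_*)h(x),
\]
where $h$ is continuous and $|h-h_0|\le C\eta$. Define
\[
\nu_1=\mu/h,\qquad\nu_0=\nu_1+c_1(x-x_*)\,\omega.
\]
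For small $c_1$, both measures have densities in $[3/4,5/4]$ with respect to $\mu/h_0$. If $\deg Q\le K$, then \eqref{dual} gives $\int Q\,d\nu_0=\int Q\,d\nu_1$ and
\[
\int Qm_0\,d\nu_0=\int Qm_0\,d\nu_1+\eta\int(x-x_*)Q\,d\mu=\int Qm_1\,d\nu_1.
\]
In particular, $\nu_0$ and $\nu_1$ have the same mass. Their normalizations satisfy $\bar\nu_i\ge\bar\mu/2$. Let $G_i$ be the equal mixture of $\bar\nu_i$ and the point mass at $x_*$. As $m_0(x_*)=m_1(x_*)$, \eqref{match} holds. Finally, the variance of $G_i$ is at least $\frac14\int(x-x_*)^2d\bar\nu_i\ge(b-a)^2/32$.
\end{proof}

\begin{theorem}\label{main}
Under (R1)--(R4), for each $\varepsilon\in(0,1)$ there are $c,C>0$ such that, for all large $N$,
\[
c\,d_{\lceil(1+\varepsilon)K_N\rceil}\ \le\ R_N\ \le\ C\log N\,\big(d_{\lfloor(1-\varepsilon)K_N\rfloor}+N^{-\varepsilon/15}\big).
\]
\end{theorem}

\begin{proof}
For the lower bound, use Proposition \ref{pair} with $K+1=\lceil(1+\varepsilon)K_N\rceil$ and binary $Y$. By Proposition \ref{tv}, the two laws of $(Y,W)$ are within $N^{-1-\varepsilon+o(1)}$ in total variation. Hence $T\to0$ in \eqref{lecam}.

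For the upper bound, set
\[
K=\lfloor(1-\varepsilon)K_N\rfloor,\qquad q=2\lceil\varepsilon K_N/4\rceil,\qquad L=K+q,\qquad\delta=d_K+N^{-\varepsilon/15},
\]
and take $N$ so large that $\delta\le1$.

\emph{Step 1: the estimator.} Estimate $E[X^k]$ and $E[YX^k]$, $k\le L$, by the unbiased sample means given by \eqref{charlier}. Let $\zeta$ be the largest absolute error of these estimates. By \eqref{mono},
\begin{equation}\label{zeta}
E\zeta\le C^LL^{L/2}/\sqrt N=N^{-\varepsilon/4+o(1)}.
\end{equation}
Choose $(\hat\theta,\hat G)$ in the compact set $\Theta\times\mathcal G$ to minimize the largest discrepancy between its moments and the estimates. Projecting moments onto the model in this way follows \citet{Wu2020}. The moments of $(\hat\theta,\hat G)$ are within $2\zeta$ of those of the true $(\theta,G)$. Write $m=m_\theta$ and $\hat m=m_{\hat\theta}$.

\emph{Step 2: an approximant whose denominator is not too small.} Take $P_0,Q_0$ of degree at most $K$ with $Q_0>0$, $\max Q_0=1$ and $|m-P_0/Q_0|\le\delta$ on $[a,b]$. Let $z_1,\dots,z_k$ be the zeros of $Q_0$ within distance $b-a$ of $[a,b]$, counted with multiplicity, and let $x_i$ be the point of $[a,b]$ nearest to $z_i$. For any other zero $z$, the distance $|x-z|$ varies by a factor of at most 2 over $[a,b]$. Comparing $Q_0(x)$ with its maximum gives
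\[
Q_0(x)\ge C^{-K}\prod_{i\le k}|x-z_i|\ge C^{-K}\prod_{i\le k}|x-x_i|.
\]
Let $P_1$ be the Hermite interpolant of $m$ at $x_1,\dots,x_k$, with $P_1=0$ if $k=0$. By (R3), $|m^{(k)}|/k!\le C^{k+1}$. The interpolation remainder therefore satisfies $|m-P_1|\le C_1^KQ_0$ for a constant $C_1\ge1$. Put $\lambda=\delta C_1^{-K}$, $P=P_0+\lambda P_1$ and $Q=Q_0+\lambda$. Then
\begin{equation}\label{reg}
\lambda\le Q\le2,\qquad|mQ-P|\le2\delta Q\qquad\text{on }[a,b].
\end{equation}

\emph{Step 3: comparison of $\hat\theta$ with $\theta$.} Suppose $\Delta=|\hat\theta-\theta|>0$, and define
\[
\ell(x)=\{(\hat\beta_0-\beta_0)+(\hat\beta_1-\beta_1)x\}/\Delta,\qquad S=\int Q\ell^q\,d\hat G.
\]
By \eqref{design} and Jensen's inequality, $S\ge\lambda c^q$. The polynomials $Q\ell^{q-1}$, $P\ell^{q-1}$ and $Q\ell^q$ have degree at most $L$ and are bounded by $C^L$ on $[a,b]$. By Proposition \ref{prop}(i), the absolute values of their coefficients sum to at most $C^L$. Hence, for a large constant $C_2$, on the event $\zeta\le\delta^2C_2^{-L}$ each of
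\[
\int\hat mQ\ell^{q-1}d\hat G-\int mQ\ell^{q-1}dG,\qquad\int P\ell^{q-1}d(\hat G-G),\qquad\int Q\ell^q\,d(\hat G-G)
\]
has absolute value at most $\delta S$. Since $q$ is even and $H'\ge c$, we have $(\hat m-m)\ell^{q-1}\ge c\Delta\ell^q$. On this event, therefore,
\begin{align*}
c\Delta S&\le\int(\hat mQ-P)\ell^{q-1}d\hat G-\int(mQ-P)\ell^{q-1}d\hat G\\
&\le2\delta S+\int(mQ-P)\ell^{q-1}\,d(G-\hat G)\\
&\le2\delta S+2\delta\int Q|\ell|^{q-1}\,d(G+\hat G)\ \le\ 2\delta S+2\delta(3S)^{1-1/q}4^{1/q},
\end{align*}
by \eqref{reg} and H\"older's inequality. As $K/q$ is bounded,
\[
\Delta\le C\delta\lambda^{-1/q}\le C\delta N^{\varepsilon/(15q)}\le C\delta\log N.
\]
By \eqref{zeta} and Markov's inequality, the event fails with probability at most $N^{-\varepsilon/4+2\varepsilon/15+o(1)}\le\delta$. Since $\Theta$ is bounded, $E\Delta\le C\delta\log N$.
\end{proof}

The estimator in Step 1 does not compute any rational approximant; these enter only its analysis. Call $H$ \emph{multivalued} if it can be continued analytically from $I$ along two paths with a common endpoint so that the resulting germs differ.

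\begin{corollary}\label{cor}
Under (R1)--(R4):

\noindent(i) $R_N=O(N^{-\gamma})$ for some $\gamma>0$ if and only if $d_K=O(K^{-cK})$ for some $c>0$.\\
(ii) $R_N\le e^{-cK_N}$ for large $N$. If $H$ is multivalued, then also $R_N\ge e^{-CK_N}$.\\
(iii) If $d_K^{1/K}\to\varrho\in(0,1)$, then $R_N=\varrho^{(1+o(1))K_N}$.
\end{corollary}

\begin{proof}
Part (iii) and sufficiency in (i) are immediate from Theorem \ref{main}. For necessity in (i), take $N=\lfloor K^{K/2}\rfloor$ and $\varepsilon=1/2$. Then $K_N\sim K/2$, so $d_K\le CR_N$.

The first bound in (ii) holds because polynomials approximate an analytic function geometrically fast. For the second we use an argument of \citet{Gonchar1972}. Fix $\theta$ with $\beta_1\ne0$, and let $P/Q$ have degree at most $K$, error $\delta\le1$ and $\max_{[a,b]}Q=1$. The function $m_\theta Q-P$ is bounded by $\delta$ on $[a,b]$, and its continuations are bounded by $C^K$ near the two paths. Apply the two-constants theorem along a finite chain of discs covering each path. It bounds both continuations by $C^K\delta^c$ on a small closed disc on which the two branches of $m_\theta$ never agree. Subtracting gives $|Q|\le C^K\delta^c$ on that disc. Proposition \ref{prop}(i), applied to a diameter of the disc, then gives $1\le C^K\delta^c$. Hence $d_K\ge e^{-CK}$.
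\end{proof}

Limits of the kind appearing in (iii) are evaluated by potential theory in \citet{Gonchar1989}.

\section{Root-$N$ and polynomial rates}\label{sec4}

When the rate is polynomial, it matters where the poles of the approximants lie. We therefore need a lower bound that also controls their growth in the complex plane. It rests on convex duality, in the spirit of \citet{Donoho1991}.

\begin{proposition}\label{fock}
Let $\theta$ be interior to $\Theta$, and let $m=m_\theta$ and $b'\in(a,b)$. For all large $N$ there are entire functions $P,Q$ with
\[
\|Q\|_1=1,\qquad\|mQ-P\|_1\le CR_N,\qquad|P(z)|+|Q(z)|\le C\sqrt N\,R_N\exp\Big\{\frac{A(|z|+b)^2}{2b'}\Big\}.
\]
\end{proposition}

\begin{proof}
We have $R_N>0$ by \eqref{lecam}, and $R_N\to0$ by Corollary \ref{cor}. Let $\eta=8R_N$, $\theta_1=\theta+(0,\eta)$ and $m_1=m_{\theta_1}$. Let $U$ be uniform on $[a,b]$, and put $\pi(w)=\int\pi_x(w)\,dU(x)$.

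For $|u|\le1/2$ with $\int u\,dU=0$, the law $(1+u)U$ has variance at least $(b-a)^2/24$ and so belongs to $\mathcal G$. Compare the binary models $(\theta_1,U)$ and $(\theta,(1+u)U)$. Define
\[
e_u(w)=\Big(\int(m_1-m-mu)\,\pi_x(w)\,dU,\ \int u\,\pi_x(w)\,dU\Big),\qquad\|e_u\|^2=\sum_w\frac{|e_u(w)|^2}{\pi(w)}.
\]
Since $m_1$ is bounded away from 0 and 1, the $\chi^2$ divergence of the second law of $(Y,W)$ from the first is at most $C\|e_u\|^2$. By \eqref{lecam}, $T\ge3/4$. The inequality $4T^2\le(1+\chi^2)^N-1$ then forces $\|e_u\|\ge c/\sqrt N$.

The set of all $e_u$ is convex. Separating it from the origin gives real sequences $q,p$ with $\sum_w(q^2+p^2)\pi=1$, such that $Q(x)=\sum_wq(w)\pi_x(w)$ and $P(x)=\sum_wp(w)\pi_x(w)$ satisfy
\[
\int(m_1-m)Q\,dU-\int(mQ-P)u\,dU\ge c/\sqrt N\qquad\text{for every }u.
\]
Adding a constant to $p$ leaves this inequality unchanged. A constant of size at most 2 makes $\int(mQ-P)\,dU=0$. Now take $u=(g-\int g\,dU)/4$, where $g$ is the sign of $mQ-P$. We obtain
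\[
C\eta\|Q\|_1\ge c/\sqrt N+\|mQ-P\|_1/4.
\]
Divide $p$ and $q$ by $\|Q\|_1$. The first two claims follow, and now $\sum_w(q^2+p^2)\pi\le CN\eta^2$.

By Jensen's inequality, $1/\pi(w)\le C\int_{b'}^bdx/\pi_x(w)$. For complex $z$, direct summation gives
\[
\sum_w|\pi_z(w)|^2/\pi_x(w)=\exp(A|z-x|^2/x).
\]
By the Cauchy--Schwarz inequality, the series defining $P$ and $Q$ converge on the whole plane and obey the last claim.
\end{proof}

Let $B=\max_\Theta|\beta_1|$. Let $\sigma(H)$ be the infimum of all $\sigma>0$ for which there are entire functions $P$ and $Q\not\equiv0$ with
\begin{equation}\label{quot}
HQ=P\ \text{ on }I,\qquad|P(t)|+|Q(t)|=O(e^{\sigma|t|^2})\ \text{ on }\mathbb C.
\end{equation}
We set $\sigma(H)=\infty$ if there are none.

\begin{theorem}\label{rootn}
Assume (R1)--(R4), and define the critical area $A_*=2bB^2\sigma(H)$. If $A>A_*$, then $R_N=O(N^{-1/2})$. If $A<A_*$, then $\sqrt N\,R_N\to\infty$.
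\end{theorem}

\begin{proof}
Let $A>A_*$. Choose $\sigma<\sigma'<A/(2bB^2)$ and $P,Q$ satisfying \eqref{quot}. Since $H$ is real on $I$, we may replace the Taylor coefficients of $P$ and $Q$ by their real parts, or by their imaginary parts, and one of these choices leaves $Q\not\equiv0$. Cancel the finitely many zeros of $Q$ on $I$, which are also zeros of $P$, and rescale so that $Q\ge1$ on $I$.

Apply Proposition \ref{upper} with $\phi_k=x^k$ and $\delta=0$. The four functions there are $O(e^{\sigma'B^2|x|^2})$ on $\mathbb C$, uniformly in $\theta$. Cauchy's estimate allows $f_k=C(2e\sigma'B^2/k)^{k/2}$ for $k\ge1$. By \eqref{mono}, $f_k\tau_k=(2\sigma'bB^2/A)^{k/2}e^{o(k)}$, so $V<\infty$.

Conversely, suppose $\sqrt N\,R_N$ is bounded along a subsequence. Take an interior $\theta$ with $\beta_1\ne0$. By Montel's theorem, the functions in Proposition \ref{fock} converge locally uniformly along a further subsequence. The limits satisfy $\|Q\|_1=1$ and $m_\theta Q=P$ on $[a,b]$. Substitute $x=(t-\beta_0)/\beta_1$ and extend the identity to $I$ by analyticity. This gives \eqref{quot} for every $\sigma>A/(2b'\beta_1^2)$. Letting $b'\to b$ and $|\beta_1|\to B$ shows that $A\ge A_*$.
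\end{proof}

The size of $\sigma(H)$ can be read from the Nevanlinna characteristic $T(r,H)$; see \citet{Hayman1964} for its basic properties.

\begin{corollary}
Under (R1)--(R4), root-$N$ estimation is possible for some area if and only if $H$ extends meromorphically to $\mathbb C$ with $T(r,H)=O(r^2)$. It is possible for every area if and only if, in addition, $T(r,H)=o(r^2)$.
\end{corollary}

\begin{proof}
Under \eqref{quot}, Jensen's formula gives $T(r,H)\le\sigma r^2+O(1)$. Conversely, \citet{Miles1972} proved that there are absolute constants $C_1,C_2$ such that every nonconstant meromorphic $H$ is a quotient of entire functions whose characteristics are at most $C_1T(C_2r,H)$ for large $r$. Since $\log M(r,F)\le3T(2r,F)$ for entire $F$, it follows that $\sigma(H)\le12C_1C_2^2\limsup_rT(r,H)/r^2$.
\end{proof}

Define the minimax exponent $\gamma_*=\sup\{\gamma\ge0:R_N=O(N^{-\gamma})\}$. Recall that an entire function $H$ has order $\rho=\limsup_r\log\log M(r,H)/\log r$.

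\begin{theorem}\label{entire}
Assume (R1)--(R4), and let $H$ be entire of order $\rho\le\infty$. With $\bar\rho=\max(\rho,2)$,
\[
\frac1{\bar\rho}\le\gamma_*\le\frac2{\bar\rho+2}.
\]
In particular, an entire link admits a polynomial rate if and only if its order is finite. For the Weibull link $H(t)=1-\exp(-t^\kappa)$, with $I\subset(0,\infty)$ and integer $\kappa\ge2$, we have $\gamma_*=2/(\kappa+2)$.
\end{theorem}

\begin{proof}
\emph{Step 1: attainable rates.} Let $\rho'\ge2$. Suppose the polynomials $P,Q$ have degree at most $K$ and are bounded by $C^K$ on $|t|\le K^{1/\rho'}$. In Proposition \ref{upper}, with $\phi_k=x^k$, we may take $f_k=C^KK^{-k/\rho'}$ for $k\le K+1$ and $f_k=0$ otherwise. By \eqref{mono},
\begin{equation}\label{V}
V\le C^KK^{K(1/2-1/\rho')}.
\end{equation}
If $\rho'>\bar\rho$, this applies to $Q=1$ and the Taylor polynomial $P$ of $H$, for which $\delta\le C^KK^{-K/\rho'}$. Taking $K=\lfloor K_N\rfloor$ gives $\gamma_*\ge1/\rho'$.

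For the Weibull link we use the Pad\'e identity \citep{Baker1996}
\[
e^{-u}p_n(u)-p_n(-u)=\frac{(-1)^{n+1}u^{2n+1}}{(2n)!}\int_0^1s^n(1-s)^ne^{-us}ds,\qquad p_n(u)=\sum_{j=0}^n\binom nj\frac{(2n-j)!}{(2n)!}u^j.
\]
The coefficient of $u^j$ in $p_n$ lies in $(0,1/j!]$, and $p_n(0)=1$. Put $K=\kappa n$, $Q(t)=p_n(t^\kappa)$ and $P(t)=Q(t)-p_n(-t^\kappa)$. Then $Q\ge1$ on $I$, $\delta\le C^KK^{-2K/\kappa}$, and \eqref{V} holds with $\rho'=\kappa$. Taking $K\sim\kappa K_N/(\kappa+2)$ gives $\gamma_*\ge2/(\kappa+2)$.

\emph{Step 2: approximants implied by a polynomial rate.} Proposition \ref{fock} implies $1\le C\sqrt N\,R_N$, so $\gamma_*\le1/2$. Let $0<\gamma<\gamma_*$ and $0<\alpha<\gamma/(2-2\gamma)$, so that $\alpha<1/2$. It suffices to prove $\rho\le1/\alpha$, because this yields $\gamma\le2/(\rho+2)$.

Fix an interior $\theta$ with $\beta_1\ne0$, and let $m=m_\theta$. For $\lambda>1$, put $n_j=\lambda^j$ and $k_j=\lceil4n_j/\log n_j\rceil$. Apply Proposition \ref{fock} with $N=\lceil e^{n_j}\rceil$, and let $P_j,Q_j$ be the Taylor polynomials of degree $k_j$ of the resulting functions. By Cauchy's estimate at radius $\sqrt{k_j}$, the truncation error on $[a,b]$ is at most $e^{-n_j}$ for large $j$. Also, any Taylor polynomial of $F$ is bounded by $2M(2r,F)$ on $|z|\le r$. Hence
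\begin{equation}\label{PQ}
\tfrac12\le\|Q_j\|_1\le2,\qquad\|mQ_j-P_j\|_1\le Ce^{-\gamma n_j},\qquad|P_j(z)|+|Q_j(z)|\le Ce^{(1/2-\gamma)n_j+C|z|^2}.
\end{equation}
By Proposition \ref{prop}(i), $P_j$ and $Q_j$ are at most $e^{o(n_j)}$ on each fixed disc. Therefore
\[
D_j=P_{j+1}Q_j-P_jQ_{j+1}=(mQ_j-P_j)Q_{j+1}-(mQ_{j+1}-P_{j+1})Q_j
\]
has $\|D_j\|_1\le e^{-\gamma n_j+o(n_j)}$. Use Proposition \ref{prop}(ii) with $r=2n_j^\alpha$, $s=\sqrt{k_j}$ and $n=\lceil2(1-\gamma)n_j/\log n_j\rceil$. It gives
\[
\log M(2n_j^\alpha,D_j)\le\{2\alpha(1-\gamma)-\gamma+(\lambda-1)(1-2\gamma)+o(1)\}\,n_j\le-cn_j,
\]
provided $\lambda$ is close enough to 1.

\emph{Step 3: a circle on which no denominator is small.} Fix a large $i$ and let $r=n_i^\alpha\ge b$. For $j\ge i$ and $t\in[r,2r]$, let $\mu_j(t)=\min_{|z|=t}|Q_j(z)|$. Comparison with a point of $[a,b]$ where $|Q_j|\ge1/2$ gives
\[
\mu_j(t)\ge\frac12\prod_\xi\frac{\big|t-|\xi|\big|}{r+|\xi|},
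\]
where $\xi$ runs over the zeros of $Q_j$. For any $\xi$, the average of $\{(r+|\xi|)/|t-|\xi||\}^{1/2}$ over $t\in[r,2r]$ is bounded by an absolute constant. By H\"older's inequality, so is the average of $\mu_j^{-1/(2k_j)}$, and hence so is the average of $\sum_{j\ge i}j^{-2}\mu_j^{-1/(2k_j)}$. Some $t\in[r,2r]$ therefore satisfies
\[
\mu_j(t)\ge(Cj^2)^{-2k_j}=e^{-o(n_j)}\qquad\text{for all }j\ge i,
\]
with $C$ not depending on $i$.

On the circle $|z|=t$, Step 2 now gives $|P_{j+1}/Q_{j+1}-P_j/Q_j|\le e^{-cn_j/2}$ for all $j\ge i$. With $t$ held fixed, \eqref{PQ} and Proposition \ref{prop}(iii) give $M(t,mQ_j-P_j)\le e^{-\gamma n_j/2+o(n_j)}$. Thus $P_j/Q_j\to m$ on the circle. Summing the differences,
\[
M(n_i^\alpha,m)\le1+M(t,P_i)/\mu_i(t)\le e^{Cn_i}.
\]
Since $n_{i+1}/n_i$ is constant, $m$ has order at most $1/\alpha$, and so does $H$.
\end{proof}

\section{The Cox model with grouped event times}\label{sec5}

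Suppose the hazard is $\lambda_0(t)e^{\beta X}$ and subjects are examined at $J\ge1$ fixed times, as in \citet{Prentice1978}. The response $Y\in\{0,\dots,J\}$ is the number of examinations survived, so that
\begin{equation}\label{cox}
\Pr(Y\ge j\mid X=x)=S_j(x;\beta)=\exp(-\Lambda_je^{\beta x}),\qquad0=\Lambda_0<\Lambda_1<\dots<\Lambda_J.
\end{equation}
Let $(\beta,\log\Lambda_1,\dots,\log\Lambda_J)$ range over a compact box with nonempty interior on which this ordering holds. In this section $R_N$ is the minimax error for $\beta$.

\begin{theorem}\label{coxthm}
In model \eqref{cox}, with $W$ as in \eqref{model} and $G$ as in (R2), for all large $N$,
\[
\exp\Big(-C\,\frac{\log N\,\log\log\log N}{\log\log N}\Big)\le R_N\le\exp\Big(-c\,\frac{\log N\,\log\log\log N}{\log\log N}\Big).
\]
In particular, $N^\gamma R_N\to\infty$ for every $\gamma>0$. The lower bound holds even if the $\Lambda_j$ are known and the density of $X$ is within a factor 2 of the uniform density.
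\end{theorem}

\begin{proof}
The indicator of $Y=0$ follows \eqref{model} with $H(t)=1-\exp(-e^t)$. Cauchy's estimate at radius $\log K$ gives $d_K\le(C/\log K)^K$, and Theorem \ref{main} gives the upper bound.

For the lower bound, fix an interior parameter with $\beta\ne0$. We claim that for large $K$ and all polynomials $P_0,\dots,P_J$ of degree at most $K$,
\begin{equation}\label{indep}
\Big\|\sum_jP_jS_j\Big\|_1\ge(\log K)^{-CK}\max_j\|P_j\|_\infty,
\end{equation}
where $\|\cdot\|_\infty$ is the maximum modulus over the interval. The proof is a quantitative form of the Wronskian argument for Borel's theorem on sums of exponentials.

Change variable to $t=\beta x$, so that $S_j=\exp(-\Lambda_je^t)$ on a fixed interval. Discarding zero polynomials only reduces the number of distinct $\Lambda_j$, so assume that none is zero. Normalize so that $\max_j\|P_j\|_\infty=1$. Let $F=\sum_jP_jS_j$ and
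\[
D(t)=\det\left[\frac{(P_jS_j)^{(l)}(t)}{\|P_j\|_\infty\,S_j(t)}\right]_{0\le l,j\le J}.
\]

We first bound $D$ from above. By column operations, a column with $\|P_j\|_\infty=1$ can be replaced by $(F^{(l)}/S_j)_l$. Since $|F|\le C^K$ on each fixed disc, Proposition \ref{prop}(iii) and Cauchy's estimate give $\|D\|_1\le C^K\|F\|_1^{1/2}$. Each entry of the matrix has degree at most $K$ in $t$ and at most $J$ in $e^t$, and Proposition \ref{prop}(i) gives $M(K,D)\le K^{C_1K}$ for some integer $C_1$. Proposition \ref{prop}(ii), with $s=K$ and $n=(C_1+1)K$, yields
\begin{equation}\label{Dup}
M(4\log K,D)\le(\log K)^{CK}\big(\|F\|_1^{1/2}+K^{-K}\big).
\end{equation}

Next we bound $D$ from below at one point. Let $\xi$ run over the zeros of $\prod_jP_j$; there are at most $\nu=(J+1)K$ of them. The integral of $\sum_\xi\log^+(1/|t-\xi|)$ over the real line is at most $2\nu$. So some real $t\in[3\log K,3\log K+1]$ satisfies
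\[
\sum_\xi\log^+\frac1{|t-\xi|}\le4\nu,\qquad\min_\xi|t-\xi|\ge\frac1{8\nu},
\]
because these conditions fail on sets of measure at most $1/2$ and $1/4$. For $t'$ in the original interval, $|t-\xi|/|t'-\xi|\ge\min(1,|t-\xi|)/(C\log K)$. Hence
\[
\prod_j\frac{|P_j(t)|}{\|P_j\|_\infty}\ge e^{-4\nu}(C\log K)^{-\nu}.
\]
Moreover, $|P_j^{(l)}(t)/P_j(t)|\le(8\nu^2)^l$, while $e^t\ge K^3$. By Leibniz's rule,
\[
\frac{(P_jS_j)^{(l)}(t)}{P_j(t)S_j(t)}=e^{lt}\{(-\Lambda_j)^l+O(1/K)\}.
\]
The Vandermonde determinant of the $-\Lambda_j$ is nonzero, so $|D(t)|\ge(\log K)^{-CK}$. Together with \eqref{Dup}, this proves \eqref{indep}.

Return to the variable $x$, and let $U$ be uniform on $[a,b]$. By \eqref{indep}, the linear functional
\[
\sum_jP_jS_j(\cdot\,;\beta)\ \longmapsto\ \sum_j\int P_j(x)\{S_j(x;\beta+\eta)-S_j(x;\beta)\}\,dU(x)
\]
is well defined on a subspace of $L^1(U)$. Its norm is at most $1/2$ if $\eta=(\log K)^{-C_2K}$ with $C_2$ large. By the Hahn--Banach theorem, it is represented by a function $u$ with $|u|\le1/2$. That is,
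\[
\int x^kS_j(x;\beta)(1+u)\,dU=\int x^kS_j(x;\beta+\eta)\,dU,\qquad0\le k\le K,\quad0\le j\le J.
\]
The case $j=k=0$ shows that $(1+u)U$ is a probability measure, and it belongs to $\mathcal G$. Take $K=\lceil2K_N\rceil$. Proposition \ref{tv} and \eqref{lecam} give $R_N\ge\eta/4$ for large $N$, which is the stated bound.
\end{proof}

\section{Root-$N$ estimation with randomized areas}\label{sec6}

Now let each subject's area $A$ be observed and drawn from a known distribution on $(0,\infty)$, independently of $(X,Y)$. The positive half of the next theorem uses the randomized truncation of \citet{McLeish2011} and \citet{Rhee2015}, with the area as the truncation variable.

\begin{theorem}\label{areas}
Assume (R1), (R2) and (R4). Then $R_N=O(N^{-1/2})$ for every link satisfying (R3) if and only if
\begin{equation}\label{tail}
\lim_{s\to\infty}s^{-1}\log\Pr(A\ge s)=0.
\end{equation}
Under \eqref{tail}, the root-$N$ rate also holds in the grouped Cox model. If \eqref{tail} fails, then for each $\gamma>0$ there is a link satisfying (R3) for which $R_N$ is not $O(N^{-\gamma})$.
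\end{theorem}

\begin{proof}
Assume \eqref{tail}. We apply Proposition \ref{upper} with $Q=1$, $P=H$, and $\phi_k$ the Chebyshev polynomials of $[a,b]$. By (R3), we may take $f_k=C\varrho^{-3k}$ for some $\varrho>1$. Choose $\eta>0$ such that $|\phi_k|\le\varrho^k$ within distance $\eta$ of $[a,b]$, for all $k$. Then $|\phi_k^{(j)}|\le j!\,\eta^{-j}\varrho^k$ on $[a,b]$. Put $L=2b/\eta^2$. On the event $A\ge Lk$, \eqref{charlier} gives
\[
E[\hat\phi_k^2\mid X,Y,A]\le\varrho^{2k}\sum_{j\le k}j!\,\{b/(\eta^2A)\}^j\le2\varrho^{2k}.
\]
The statistic $\tilde\phi_k=\hat\phi_k1\{A\ge Lk\}/\Pr(A\ge Lk)$ is therefore conditionally unbiased for $\phi_k(X)$, with $\tau_k^2=2\varrho^{2k}/\Pr(A\ge Lk)\le C\varrho^{4k}$. Thus $V<\infty$. For the grouped Cox model, apply this result to the indicator of $Y=0$.

If \eqref{tail} fails, there are $c_0>0$ and $s_j\to\infty$ with $\Pr(A\ge s_j)\le e^{-c_0s_j}$. Let $N_j=\lfloor e^{c_0s_j}/4\rfloor$ and $k_j=\lceil(2eb+c_0)s_j\rceil$. Take the pair in Proposition \ref{pair} with $K=k_j-1$. By Proposition \ref{tv}, the two laws of $(Y,W,A)$ are at total variation distance at most
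\[
e^{-c_0s_j}+\sum_{k\ge k_j}(2bs_j)^k/k!\le e^{-c_0s_j}+e^{-k_j+2ebs_j}\le2e^{-c_0s_j}.
\]
By \eqref{lecam}, $R_{N_j}\ge c\,d_{k_j}$ for every link, with $c$ depending on the link.

It remains to construct a link that is poorly approximated at these degrees. Fix $\theta$ with $\beta_1\ne0$, and let $I_\theta\subset I$ be the range of its linear predictor. Let $T_n$ be the Chebyshev polynomials of $I$. Choose an integer $L$ such that $T_{Lk}$ has at least $2k+2$ alternating extrema in $I_\theta$ for every $k\ge1$. For $\varepsilon>0$, put $w_j=e^{-\varepsilon Lk_j}$. Pass to a subsequence along which $Lk_{j-1}\le k_j$ and $\sum_{i>j}w_i\le w_j/2$. Define
\[
H=H_0+\lambda\sum_jw_jT_{Lk_j},
\]
where $H_0$ is an increasing linear map of $I$ into $(0,1)$. The series converges on an ellipse containing $I$, so $H$ satisfies (R3) for small $\lambda>0$.

Let $H_j$ be the sum of $H_0$ and the terms before the $j$th; its degree is at most $k_j$. Suppose that $P/Q$ has degree at most $k_j$ and error below $\lambda w_j/2$ on $I_\theta$. Then $P-QH_j$ alternates strictly in sign at $2k_j+2$ points. This is impossible for a polynomial of degree at most $2k_j$. Hence $d_{k_j}\ge\lambda w_j/2$, and for small $\varepsilon$ we obtain $R_{N_j}\ge cN_j^{-\gamma/2}$.
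\end{proof}

Condition \eqref{tail} holds for every lognormal distribution, however small its mean. It fails for every bounded distribution, however large the areas.

\section{Examples}\label{sec7}

Table \ref{tab} collects the results for common links with a common area $A$. The logit link is a quotient of entire functions of order one, so $\sigma(H)=0$. The Cauchit link, and the Weibull link with noninteger shape, are multivalued, so Corollary \ref{cor}(ii) applies. The complementary log-log link is the case $J=1$ of Theorem \ref{coxthm}.

For the probit link, $\sigma(\Phi)=1/4$. Indeed, take $Q(t)=e^{t^2/4}$. The formula
\[
\Phi(t)=\frac12+\frac t{\sqrt{2\pi}}\int_0^1e^{-u^2t^2/2}\,du
\]
gives $|\Phi(t)Q(t)|\le(1+|t|)e^{|t|^2/4}$, so $\sigma(\Phi)\le1/4$. Conversely, suppose \eqref{quot} holds with $\sigma<1/4$, and put $F(t)=Q(t)e^{-t^2/4}$. Since $\log|\Phi(iy)|\sim y^2/2$, the indicator $h(\varphi)=\limsup_rr^{-2}\log|F(re^{i\varphi})|$ is negative at both $0$ and $\pi/2$. But every nonzero entire function with $\log M(r,F)=O(r^2)$ satisfies $h(\varphi)+h(\varphi+\pi/2)\ge0$ \citep[Lecture 8]{Levin1996}, a contradiction.

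As an illustration, let $a=0$ and let the probit predictor change by up to 4 over the range of $X$, so that $Bb=4$. Root-$N$ estimation is then possible if the largest expected count $Ab$ exceeds 8, and impossible if $Ab<8$.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
\hline
Link & $H(t)$ & Minimax error of the slope\\
\hline
Logit & $e^t/(1+e^t)$ & root-$N$ for every $A$\\
Probit & $\Phi(t)$ & root-$N$ if $A>bB^2/2$, not if $A<bB^2/2$; $\gamma_*=1/2$\\
Weibull, integer $\kappa\ge2$ & $1-\exp(-t^\kappa)$ & $\gamma_*=2/(\kappa+2)$\\
Complementary log-log & $1-\exp(-e^t)$ & $\log(1/R_N)\asymp K_N\log\log\log N$\\
Weibull, noninteger $\kappa>0$ & $1-\exp(-t^\kappa)$ & $\log(1/R_N)\asymp K_N$\\
Cauchit & $1/2+\arctan(t)/\pi$ & $\log(1/R_N)\asymp K_N$\\
\hline
\end{tabular}
\caption{Rates under (R1)--(R4), where $K_N=\log N/\log\log N$ and $I\subset(0,\infty)$ for the Weibull links. With randomized areas satisfying \eqref{tail}, every row has the root-$N$ rate.}
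\label{tab}
\end{table}

\section{Conclusion}\label{sec8}

For a bounded covariate observed through one Poisson count, the attainable accuracy of a slope is governed by rational approximation of the link. Links that fit data almost equally well, such as the logit and the complementary log-log, can have very different minimax rates. With a common area, no refinement of SIMEX or of the corrected score gives a uniform polynomial rate in the grouped Cox model. Randomizing the areas with a sufficiently heavy tail removes the obstruction for all the links considered here.

Several questions remain. We have not settled the boundary case $A=A_*$, or the exact exponent of a general entire link of finite order above two. We have not treated unbounded covariates or additional error-free covariates. The lower bounds do not cover regression errors known to be independent of $X$, for which higher moments of $Y$ carry further information. Nor do they cover exactly observed event times. Finally, the results are asymptotic and $K_N$ grows very slowly, so the size of these effects in studies of realistic size needs numerical work.

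\section*{Data availability}
This article uses no data.

\begin{thebibliography}{99}

\bibitem[Ali(2026)]{Ali2026}
Ali, E., 2026. Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047.

\bibitem[Baker and Graves-Morris(1996)]{Baker1996}
Baker, G.A., Graves-Morris, P., 1996. Pad\'e Approximants, 2nd ed. Cambridge University Press.

\bibitem[Butucea and Taupin(2008)]{Butucea2008}
Butucea, C., Taupin, M.-L., 2008. New $M$-estimators in semi-parametric regression with errors in variables. Ann. Inst. H. Poincar\'e Probab. Statist. 44, 393--421.

\bibitem[Carroll et~al.(2006)]{Carroll2006}
Carroll, R.J., Ruppert, D., Stefanski, L.A., Crainiceanu, C.M., 2006. Measurement Error in Nonlinear Models, 2nd ed. Chapman and Hall/CRC.

\bibitem[Chamberlain(2010)]{Chamberlain2010}
Chamberlain, G., 2010. Binary response models for panel data: identification and information. Econometrica 78, 159--168.

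\bibitem[Cook and Stefanski(1994)]{Cook1994}
Cook, J.R., Stefanski, L.A., 1994. Simulation-extrapolation estimation in parametric measurement error models. J. Amer. Statist. Assoc. 89, 1314--1328.

\bibitem[Donoho and Liu(1991)]{Donoho1991}
Donoho, D.L., Liu, R.C., 1991. Geometrizing rates of convergence, II. Ann. Statist. 19, 633--667.

\bibitem[Gonchar(1972)]{Gonchar1972}
Gonchar, A.A., 1972. A local condition of single-valuedness of analytic functions. Math. USSR-Sb. 18, 151--167.

\bibitem[Gonchar and Rakhmanov(1989)]{Gonchar1989}
Gonchar, A.A., Rakhmanov, E.A., 1989. Equilibrium distributions and degree of rational approximation of analytic functions. Math. USSR-Sb. 62, 305--348.

\bibitem[Hayman(1964)]{Hayman1964}
Hayman, W.K., 1964. Meromorphic Functions. Clarendon Press.

\bibitem[Huang and Wang(2001)]{Huang2001}
Huang, Y., Wang, C.Y., 2001. Consistent functional methods for logistic regression with errors in covariates. J. Amer. Statist. Assoc. 96, 1469--1482.

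\bibitem[Lepski et~al.(1999)]{Lepski1999}
Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113, 221--253.

\bibitem[Levin(1996)]{Levin1996}
Levin, B.Ya., 1996. Lectures on Entire Functions. American Mathematical Society.

\bibitem[Li et~al.(2004)]{Li2004}
Li, L., Palta, M., Shao, J., 2004. A measurement error model with a Poisson distributed surrogate. Stat. Med. 23, 2527--2536.

\bibitem[McLeish(2011)]{McLeish2011}
McLeish, D., 2011. A general method for debiasing a Monte Carlo estimator. Monte Carlo Methods Appl. 17, 301--315.

\bibitem[Miles(1972)]{Miles1972}
Miles, J., 1972. Quotient representations of meromorphic functions. J. Analyse Math. 25, 371--388.

\bibitem[Nakamura(1990)]{Nakamura1990}
Nakamura, T., 1990. Corrected score function for errors-in-variables models: methodology and application to generalized linear models. Biometrika 77, 127--137.

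\bibitem[Prentice and Gloeckler(1978)]{Prentice1978}
Prentice, R.L., Gloeckler, L.A., 1978. Regression analysis of grouped survival data with application to breast cancer data. Biometrics 34, 57--67.

\bibitem[Rhee and Glynn(2015)]{Rhee2015}
Rhee, C.-H., Glynn, P.W., 2015. Unbiased estimation with square root convergence for SDE models. Oper. Res. 63, 1026--1043.

\bibitem[Roueff and Ryd\'en(2005)]{Roueff2005}
Roueff, F., Ryd\'en, T., 2005. Nonparametric estimation of mixing densities for discrete distributions. Ann. Statist. 33, 2066--2108.

\bibitem[Stefanski(1989)]{Stefanski1989}
Stefanski, L.A., 1989. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Comm. Statist. Theory Methods 18, 4335--4358.

\bibitem[Taupin(2001)]{Taupin2001}
Taupin, M.-L., 2001. Semi-parametric estimation in the nonlinear structural errors-in-variables model. Ann. Statist. 29, 66--93.

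\bibitem[Tsiatis and Ma(2004)]{Tsiatis2004}
Tsiatis, A.A., Ma, Y., 2004. Locally efficient semiparametric estimators for functional measurement error models. Biometrika 91, 835--848.

\bibitem[Wu and Yang(2016)]{Wu2016}
Wu, Y., Yang, P., 2016. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inform. Theory 62, 3702--3720.

\bibitem[Wu and Yang(2020)]{Wu2020}
Wu, Y., Yang, P., 2020. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist. 48, 1981--2007.

\bibitem[Yang et~al.(2025)]{Yang2025}
Yang, A., Lesperance, M., Nathoo, F.S., 2025. Strong consistency of the SIMEX estimator in linear regression with a conditionally Poisson covariate. arXiv:2509.04709.

\end{thebibliography}
\end{document}
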